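# Private Federated Learning Without a Trusted Server at Every Level of Participation and Heterogeneity: Optimal Error with Less Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex federated learning with $N$ silos of $n$ records each, under inter-silo record-level differential privacy (ISRL-DP). For $\beta$-smooth losses on a domain of diameter $D$, Gao, Lowy, Zhou and Wright (2024) attained the optimal excess risk $\alpha$ in about $\sqrt{\beta D^2/\alpha}$ rounds, with every silo communicating in every round. With $M$ silos available per round, their risk bound grows by a factor $\sqrt{N/M}$.

We attain the optimal risk, up to logarithms, for every $M$, in
$$\widetilde O\Big(\frac NM+\Big(1+\frac{\sqrt N}{M}\Big)\sqrt\kappa\Big)$$
rounds. Here $\kappa\le 2\beta D^2/\alpha$ for arbitrary data. The value of $\kappa$ falls with the heterogeneity of the silos, and is at most $\beta D^2/(n\alpha)$ for i.i.d. data. Only $\widetilde O(N+\sqrt{N\kappa})$ vectors are sent in total.

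For $O(1)$-smooth losses the algorithm computes $\widetilde O(Nn)$ gradients, and its dependence on $\kappa$ matches a lower bound that we prove for zero-respecting algorithms. In particular, i.i.d. data with $M=N\le n$ need only polylogarithmically many rounds.

## 1 Introduction

In federated learning (FL), silos such as hospitals train one model without pooling their records. The updates they send can still expose those records. ISRL-DP (Lowy and Razaviyayn, 2023) therefore asks that each silo's entire transcript be differentially private, so that neither the server nor the other silos need be trusted.

The best accuracy under this constraint is known. This paper concerns the communication needed to reach it.

**Problem Setup.** Silo $i\in[N]$ holds $n$ records drawn from an unknown distribution $\mathcal D_i$, and all records are independent. Let $F_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w,z)$. The task is
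$$\min_{w\in\mathcal W}\ F(w):=\frac1N\sum_{i=1}^NF_i(w),$$
where $\mathcal W\subset\mathbb R^d$ has diameter $D$, and $f(\cdot,z)$ is convex, $L$-Lipschitz and $\beta$-smooth. In each round, a random set of $M$ silos is available.

The excess risk of an output $\hat w$ is $\mathbb EF(\hat w)-F^*$. Up to logarithms, its optimal value under $(\varepsilon,\delta)$-ISRL-DP is
$$\alpha:=\frac{LD}{\sqrt N}\Big(\frac1{\sqrt n}+\frac{\sqrt{d\ln(2/\delta)}}{\varepsilon n}\Big)$$
(Lowy and Razaviyayn, 2023; Gao et al., 2024).

**Contributions.** For $M=N$, Theorem 2.1 of Gao et al. gives risk $\widetilde O(\alpha)$ in $\widetilde O(1+\sqrt{\beta D^2/\alpha})$ rounds. Its general form, their Theorem C.1, states risk $\widetilde O(\alpha\sqrt{N/M})$. Reshef and Levy (2025) remove the factor $\sqrt{N/M}$ when $\beta D=O(L)$, but use $Nn/M$ rounds.

> **Question 1.** Is the optimal risk compatible with accelerated communication when only $M<N$ silos are available?

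**Contribution 1.** Yes, for arbitrary heterogeneity and every $\beta$ (Theorem 2.1). Apart from the $\widetilde O(N/M)$ rounds needed to hear from everyone, $M=\sqrt N$ is as good as $M=N$. Even when all silos are available, the number of transmitted vectors drops from about $N\sqrt{\beta D^2/\alpha}$ to at most about $N+\sqrt{N\beta D^2/\alpha}$.

The round bound of Gao et al. is the same for all data distributions. They show that it matches a non-private lower bound only when heterogeneity is high.

> **Question 2.** Do fewer than $\sqrt{\beta D^2/\alpha}$ rounds suffice at lower heterogeneity?

**Contribution 2.** Yes. We replace $\beta$ by an effective smoothness, which ranges from $\beta/n$ to $2\beta$ when $\beta\le L^2/\alpha$. Theorem 2.4 gives a matching non-private lower bound at every level of heterogeneity and participation, for $\beta D\le L$. For nonsmooth losses and i.i.d. data, $\widetilde O(\sqrt N+N/M)$ rounds suffice (Corollary 3.1).

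> **Question 3.** Must these savings be paid for with extra local computation?

**Contribution 3.** Not when $\beta\le L^2/\alpha$. For $\beta D=O(L)$ the gradient complexity is $\widetilde O(Nn)$. In this regime, near-linear computation and accelerated communication are attained together, as Gao et al. asked in their concluding section.

**Table 1.** Smooth losses with $d=\Theta(n)$, $\varepsilon=\Theta(1)$ and $L=\beta=D=1$. Logarithms are omitted. Every row has the optimal risk $(Nn)^{-1/2}$.

| Algorithm and setting | Rounds | Vectors sent | Gradients |
|---|---|---|---|
| Gao et al. (2024), $M=N$ | $(Nn)^{1/4}$ | $N^{5/4}n^{1/4}$ | $N^{5/4}n^{1/4}+(Nn)^{9/8}$ |
| Reshef and Levy (2025), any $M$ | $Nn/M$ | $Nn$ | $Nn$ |
| Algorithm 1, any $M$, any data | $\frac NM+(1+\frac{\sqrt N}M)(Nn)^{1/4}$ | $N+N^{3/4}n^{1/4}$ | $Nn$ |
| Algorithm 1, any $M$, i.i.d. data | $\frac NM+(N/n)^{1/4}$ | $N$ | $Nn$ |

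**Our Algorithms and Techniques.** Each silo reports gradients of the Moreau envelope of a local minibatch loss, corrected by a control variate. This envelope can be much smoother than $f$, yet one record affects its gradient no more than it affects an ordinary minibatch gradient, up to a constant.

Averaging envelopes introduces a bias. We bound that bias using gradients at just two points, both independent of the data being used. No uniform convergence is needed, so the argument works in every dimension.

The envelopes are minimized by a variance-reduced accelerated method. Its full gradients are noisy, and the same noise is reused for many rounds. We show that this reuse costs no more than one stochastic gradient step. Appendix A credits the earlier ideas on which these steps build.

### 1.1 Preliminaries

**Differential Privacy.** A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if
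$$\mathbb P(\mathcal A(X)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(X')\in E)+\delta$$
for all events $E$ and all $X,X'$ differing in one record. A protocol is $(\varepsilon,\delta)$-ISRL-DP if each silo's transcript has this property, whatever the other silos' data.

We use three facts, each for $\varepsilon<1$. The first two are from Dwork and Roth (2014), and the third is from Bun et al. (2015).

- **(P1)** Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $s$ is $(\varepsilon,\delta)$-DP if $\sigma\ge s\sqrt{2\ln(2/\delta)}/\varepsilon$.
- **(P2)** An adaptive composition of $U$ mechanisms, each $(\varepsilon/\sqrt{8U\ln(2/\delta)},\ \delta/(2U))$-DP, is $(\varepsilon,\delta)$-DP.
- **(P3)** Running an $(\varepsilon,\delta)$-DP mechanism on $b$ draws with replacement from $n'\ge2b$ records is $(\varepsilon',\ 4e^{\varepsilon'}\delta b/n')$-DP, where $\varepsilon'=6\varepsilon b/n'$.

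**Notation and Assumptions.** Norms are Euclidean, and
$$\mathsf B_h(u,v)=h(u)-h(v)-\langle\nabla h(v),u-v\rangle .$$
The symbol $\widetilde O$ hides powers of $\log(2Nn/\delta)$ and, in gradient counts, of $\log(2+\beta D/L)$.

**Assumption 1.1.**

1. $\mathcal W$ is closed and convex, with diameter at most $D$.
2. Every $f(\cdot,z)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\mathcal W$.
3. The available sets are uniformly random $M$-subsets of $[N]$, independent across rounds.

By passing to the affine hull, we assume that $\mathcal W$ has an interior.

Let $\zeta$ be any known number such that, for all $w,w'\in\mathcal W$,
$$\frac1N\sum_{i=1}^N\big\|\nabla(F_i-F)(w)-\nabla(F_i-F)(w')\big\|^2\le4\zeta^2.\tag{1}$$
This imposes no restriction, since $\zeta=L$ is always valid. The usual gradient dissimilarity $\sup_w(\frac1N\sum_i\|\nabla F_i(w)-\nabla F(w)\|^2)^{1/2}$ is also valid.

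One may take $\zeta=0$ whenever each $F_i-F$ is affine. This covers i.i.d. data. It also covers logistic regression with a shared feature distribution and arbitrary silo-specific labels.

Define
$$\bar\beta=\min\Big\{\beta,\frac{L^2}\alpha\Big\},\qquad \beta_{\rm eff}=\min\Big\{\bar\beta,\frac{\zeta^2}\alpha\Big\}+\frac{\bar\beta}n,\qquad\kappa=\frac{\beta_{\rm eff}D^2}\alpha,\qquad \ell=\lceil\log_2(5Nn)\rceil .$$

## 2 Localized ISRL-DP Envelope Minimization for Smooth Losses

In a *sweep*, the server repeats a request until every silo has answered it once.

Fix an anchor $w^\circ\in\mathcal W$ and an estimate $y$ of $\nabla F(w^\circ)$ with $\|y\|\le L$. For a *group* of records $Z=(z_1,\dots,z_b)$ and $\Lambda>0$, put
$$H_Z(w)=\frac1b\sum_{j=1}^b\Big[f(w,z_j)-\langle\nabla f(w^\circ,z_j)-y,\,w\rangle\Big],$$
$$\psi(x,Z)=\min_{w\in\mathcal W}\Big\{H_Z(w)+\frac\Lambda2\|w-x\|^2\Big\}.$$
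Given a block of records at each silo, let
$$\Psi_i(x)=\mathbb E_Z\,\psi(x,Z),\qquad\Psi=\frac1N\sum_i\Psi_i,\tag{2}$$
where $Z$ consists of $b$ draws with replacement from the block of silo $i$.

---
**Algorithm 1: Localized ISRL-DP Envelope Minimization**

Each silo forms $2\ell^2$ disjoint blocks of $n'=\lfloor n/(2\ell^2)\rfloor$ records. Set $\Lambda_0=C\ell^{10}\beta_{\rm eff}$, where $C$ is a large absolute constant. Choose any $w^\circ\in\mathcal W$. Repeat the following *phase* $\ell$ times, then return $w^\circ$.

1. In one sweep, each silo sends its average gradient at $w^\circ$ over a fresh block, privatized by (P1). Let $y$ be the mean of these replies, projected onto the ball of radius $L$.
2. Set $w_0=w^\circ$. For each *stage* $k=1,\dots,\ell$:
   - Set $\lambda=\lambda_k:=2^k\alpha/D^2$ and $\Lambda=\max\{\Lambda_0,8\lambda\}$.
   - Define $\Psi$ by (2) on fresh blocks.
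   - Let $w_k$ be the output of Algorithm 2 on $G(x)=\Psi(x)+\frac\lambda2\|x-w_{k-1}\|^2$.
3. Set $w^\circ=w_\ell$.

---

Algorithm 2 is given in Appendix B. The group size and the private replies are specified in Appendix C.

**Theorem 2.1 (Upper Bound for Smooth Losses).** *Suppose Assumption 1.1 holds, $1\le M\le N$, $\delta\in(0,1)$, $\varepsilon\le2\ln(2/\delta)$ and $n\ge8\ell^2$. With the parameters of Appendix C, Algorithm 1 is $(\varepsilon,\delta)$-ISRL-DP and has excess risk $\widetilde O(\alpha)$. Its number of communication rounds is*
$$\widetilde O\Big(\frac NM+\Big(1+\frac{\sqrt N}M\Big)\sqrt\kappa\Big),\tag{3}$$
*and it sends $\widetilde O(N+\sqrt{N\kappa})$ vectors of $\mathbb R^d$ in total. Its gradient complexity is*
$$\widetilde O\Big(Nn\,(1+\kappa/N)^{1/4}\sqrt{\beta/\bar\beta}\Big).\tag{4}$$
*If $\beta D\le L$, the gradient complexity is $\widetilde O(Nn)$.*

Enlarging $L$ by a constant extends the last claim to $\beta D=O(L)$.

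**Remark 2.2 (Improved risk and communication).** The risk does not depend on $M$. Since $\kappa\le2\beta D^2/\alpha$, the bound (3) at $M=N$ is never worse than that of Gao et al., up to logarithms. When $\zeta=0$, it is $\widetilde O(1+\sqrt{\beta D^2/(n\alpha)})$, so their leading term is divided by $\sqrt n$.

**Remark 2.3 (Improved gradient complexity).** Let $d=\Theta(n)$, $\varepsilon=\Theta(1)$ and $\beta\le L^2/\alpha$. Then (4) is at most $\widetilde O(Nn+N^{7/8}n^{9/8}(\beta D/L)^{1/4})$. The corresponding term of Gao et al. is $(Nn)^{9/8}(\beta D/L)^{1/4}$. If also $\zeta=0$, then $\kappa\le N$ and (4) is $\widetilde O(Nn)$.

**Comparison with a Non-Private Communication Lower Bound.** Like Gao et al., we use distributed zero-respecting algorithms as a benchmark. They may perform unlimited local computation; see Appendix D.

**Theorem 2.4 (Communication Lower Bound).** *Let $N\ge2$, $\beta D\le L$ and $a>0$. Put*
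$$\kappa_a=\Big(\min\Big\{\beta,\frac{\zeta^2}a\Big\}+\frac\beta n\Big)\frac{D^2}a,$$
*and let $d\ge\sqrt{\kappa_a}$. Suppose a distributed zero-respecting algorithm has excess risk at most $a$ after $R$ rounds, on every instance satisfying Assumption 1.1 and (1). Then*
$$R+\frac NM\ \gtrsim\ \Big(1+\frac{\sqrt N}M\Big)\frac{\sqrt{\kappa_a}}{\log^2(2N+\kappa_a)}.$$

For $a$ within logarithmic factors of $\alpha$, this matches the second term of (3). The first term is the time needed to hear from a constant fraction of the silos.

Gaussian noise is not zero-respecting, so Theorem 2.4 is not a lower bound for all ISRL-DP algorithms. Its hard losses are Lipschitz, unlike those in the benchmark used by Gao et al.

**Sketch of the Proof of Theorem 2.1.**

*Privacy.* Each record belongs to one block, and the messages that use a block are private by (P1)–(P3).

*Excess risk.* Stage $k$ estimates the population proximal point of $w_{k-1}$. Its squared error, multiplied by $\lambda$, is controlled by $\widetilde O(\alpha)$ plus a gradient variance divided by $\Lambda$. The control variate makes that variance about $\beta_{\rm eff}$ times the current excess risk. Taking $\Lambda$ slightly larger than $\beta_{\rm eff}$ therefore lets each phase halve the excess risk, down to $\widetilde O(\alpha)$.

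*Communication.* Every stage has condition number $\Lambda/\lambda=\widetilde O(1+\kappa)$, which gives (3). Appendix C contains the full proof.

## 3 Communication-Efficient ISRL-DP FL for Nonsmooth Losses

For nonsmooth losses and $M=N$, Theorem 3.1 of Gao et al. uses $\widetilde O(1+LD/\alpha)$ rounds. This can be as large as $\sqrt{Nn}$.

**Corollary 3.1.** *Drop smoothness from the hypotheses of Theorem 2.1. Then risk $\widetilde O(\alpha)$ is attainable under $(\varepsilon,\delta)$-ISRL-DP in*
$$\widetilde O\Big(\frac NM+\Big(1+\frac{\sqrt N}M\Big)\frac{LD}\alpha\Big)$$
*rounds. For i.i.d. data, $\widetilde O(N/M+\sqrt N)$ rounds suffice.*

*Proof.* Put $\beta=L^2/\alpha$. The envelope $\min_{v\in\mathcal W}\{f(v,z)+\frac\beta2\|w-v\|^2\}$ is convex, $\beta$-smooth and $2L$-Lipschitz on $\mathcal W$. It lies within $\alpha/2$ of $f$ there. Apply Theorem 2.1 to it. In general $\kappa\le L^2D^2/\alpha^2$. For i.i.d. data, $\zeta=0$ and $\kappa\le L^2D^2/(n\alpha^2)\le N$. ∎

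## 4 Concluding Remarks and Open Questions

The optimal ISRL-DP risk is attainable at every participation level, with a round complexity that improves as the silos become more alike. We have not optimized the logarithmic factors, and we require $n$ to be at least of order $\log^2(Nn)$. Three questions are not settled here.

1. Does Theorem 2.4 extend to all ISRL-DP algorithms?
2. Can (3) be combined with $\widetilde O(Nn)$ gradients for all $M$ and $\zeta$ when $\beta D\gg L$?
3. Can the dependence on $\zeta$ be obtained without knowing a bound on it?

## Appendix A: Further Discussion of Related Work

**Private Optimization and FL.** Localization is due to Feldman et al. (2020), and Gao et al. (2024) brought it to heterogeneous ISRL-DP FL.

Our recursive replies use running sums of gradient differences, following Zhang et al. (2022), Reshef and Levy (2024, 2025) and Choquette-Choo et al. (2024). The last of these papers obtains about $n^{1/4}$ steps and $2n$ gradients in the central model. It assumes $\beta D=O(L)$ and that the unconstrained minimizer is feasible.

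**Non-Private Distributed Optimization.** The linear correction in $H_Z$ comes from SVRG (Johnson and Zhang, 2013) and DANE (Shamir et al., 2014). Minibatch proximal steps appear in Wang et al. (2017). Averages of silo envelopes appear in personalized FL (Dinh et al., 2020; Hanzely et al., 2020). Without privacy, Lee et al. (2017) obtained a $\sqrt n$ saving in rounds for randomly allocated finite sums.

Algorithm 2 combines the negative momentum of Allen-Zhu (2018), double acceleration as in Murata and Suzuki (2017), and sliding (Lan, 2016). Its noiseless rate is the known rate of minibatch Katyusha. What we need in addition is its tolerance of reused noise.

The lower bound adapts the chain constructions of Arjevani and Shamir (2015), Woodworth and Srebro (2016) and Lee et al. (2017).

## Appendix B: Accelerated Variance Reduction with Noisy Snapshots

Let $\Psi=\frac1N\sum_i\Psi_i$ be convex and $\Lambda$-smooth on $\mathcal W$. Let $c\in\mathcal W$, $r(x)=\frac\lambda2\|x-c\|^2$ and $G=\Psi+r$. Set
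$$\theta=\min\Big\{\frac12,\sqrt{\frac{N\lambda}{8\Lambda}}\Big\},\quad m=\Big\lceil\theta\sqrt{\frac{8\Lambda}\lambda}+\frac NM\Big\rceil,\quad M_0=\Big\lceil\frac Nm\Big\rceil,\quad A_t=\frac{t(t+1)}2 .$$
These choices give
$$8\theta^2\Lambda/\lambda\le\min\{m^2,N\},\qquad M_0\le M,\qquad N\le mM_0\le3N.\tag{5}$$

---
**Algorithm 2: Accelerated Variance Reduction with Noisy Snapshots**

Set $\tilde x=p=c$. Repeat the following *epoch* $S$ times, then return $\tilde x$.

1. In one sweep, each silo sends a *snapshot reply* estimating $\nabla\Psi_i(\tilde x)$. Let $\tilde g$ be their mean.
2. Set $v_0=\bar v_0=p$ and $\chi(v)=\theta r(v)+\frac{(1-\theta)\lambda}2\|v-p\|^2$.
3. For $t=1,\dots,m$:
   - Set $\hat v_t=(A_{t-1}\bar v_{t-1}+tv_{t-1})/A_t$ and $x_t=(1-\theta)\tilde x+\theta\hat v_t$.
   - Choose $M_0$ of the available silos uniformly. Each sends a *difference reply* estimating $\nabla\Psi_i(x_t)-\nabla\Psi_i(\tilde x)$. Let $g_t$ be $\tilde g$ plus their mean.
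   - Set $v_t=\arg\min_{v\in\mathcal W}\big\{\theta\sum_{s\le t}s\langle g_s,v\rangle+A_t\chi(v)+\frac{A_m\lambda}2\|v-p\|^2\big\}$.
   - Set $\bar v_t=(A_{t-1}\bar v_{t-1}+tv_t)/A_t$.
4. Set $\tilde x\leftarrow(1-\theta)\tilde x+\theta\bar v_m$ and $p\leftarrow v_m$.

---

Computing $v_t$ takes one projection onto $\mathcal W$. Every $x_t$, and also the next snapshot point, lies within $\theta D$ of $\tilde x$.

**Lemma B.1.** *In each epoch write $\tilde g=\nabla\Psi(\tilde x)+\xi$ and $g_t=\nabla\Psi(x_t)+\xi+\nu_t$. Suppose that:*

1. *$\xi=\xi'+\xi''$, where $\mathbb E[\xi'\mid\tilde x,p]=0$, $\mathbb E\|\xi'\|^2\le V/N$ and $\mathbb E\|\xi''\|^2\le\eta^2$.*
2. *Given everything before step $t$, including $\xi$, the vector $\nu_t$ has mean zero and second moment at most $(2\Lambda\mathsf B_\Psi(\tilde x,x_t)+V)/M_0$.*

*Let $G^*=\min_{\mathcal W}G$. Then the output satisfies*
$$\mathbb EG(\tilde x)-G^*\le e^{-\theta S/2}\big(G(c)-G^*+\lambda D^2\big)+2D\eta+\frac{2\eta^2}\lambda+\frac{8\theta V}{\lambda N}.$$

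*Proof.* Let $u$ minimize $G$ over $\mathcal W$. Consider an epoch taking $(\tilde x,p)$ to $(\tilde x^+,p^+)$. The function
$$\phi(v)=\Psi((1-\theta)\tilde x+\theta v)+\theta\langle\xi,v\rangle$$
is convex and $\theta^2\Lambda$-smooth. Let $l_t$ be its linearization at $\hat v_t$. Then $v_t$ minimizes over $\mathcal W$ the $(A_m+A_t)\lambda$-strongly convex function
$$\Omega_t(v)=\sum_{s\le t}s\big[l_s(v)+\theta\langle\nu_s,v-v_{s-1}\rangle+\chi(v)\big]+\frac{A_m\lambda}2\|v-p\|^2 .$$
Strong convexity and Young's inequality give
$$\Omega_t(v_t)-\Omega_{t-1}(v_{t-1})\ge t(l_t+\chi)(v_t)+\frac{A_m\lambda}4\|v_t-v_{t-1}\|^2-\frac{t^2\theta^2\|\nu_t\|^2}{A_m\lambda}.$$
Since $\bar v_t-\hat v_t=t(v_t-v_{t-1})/A_t$, smoothness and convexity give
$$A_t(\phi+\chi)(\bar v_t)-A_{t-1}(\phi+\chi)(\bar v_{t-1})\le t(l_t+\chi)(v_t)+\theta^2\Lambda\|v_t-v_{t-1}\|^2 .$$
By (5), $\theta^2\Lambda\le A_m\lambda/4$. Sum over $t$, and use $\Omega_0(v_0)=0$, $t/A_m\le2/m$ and the strong convexity of $\Omega_m$. This yields
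$$(\phi+\chi)(\bar v_m)+\lambda\|p^+-u\|^2\le\frac{\Omega_m(u)}{A_m}+\sum_t\frac t{A_m}\cdot\frac{2\theta^2\|\nu_t\|^2}{m\lambda}.\tag{6}$$

We first bound the right side of (6). By convexity,
$$l_t(u)\le(1-\theta)\big[\Psi(\tilde x)-\mathsf B_\Psi(\tilde x,x_t)\big]+\theta\Psi(u)+\theta\langle\xi,u\rangle .$$
The terms $\langle\nu_t,u-v_{t-1}\rangle$ have mean zero. By (5) and the second hypothesis,
$$\mathbb E\,\frac{2\theta^2\|\nu_t\|^2}{m\lambda}\le\frac12\mathbb E\,\mathsf B_\Psi(\tilde x,x_t)+\frac{2\theta^2V}{\lambda N}.$$
As $1-\theta\ge\frac12$, the Bregman terms have a nonpositive total.

For the left side, use $r(\tilde x^+)\le(1-\theta)r(\tilde x)+\theta r(\bar v_m)$. The remaining part of $\chi$ absorbs the reused noise:
$$\theta\langle\xi,\bar v_m-p\rangle+\frac{(1-\theta)\lambda}2\|\bar v_m-p\|^2\ge-\frac{\theta^2\|\xi\|^2}\lambda .$$
Hence
$$(\phi+\chi)(\bar v_m)\ge G(\tilde x^+)-(1-\theta)r(\tilde x)+\theta\langle\xi,p\rangle-\theta^2\|\xi\|^2/\lambda .$$

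Put $\mathcal L=G(\tilde x)-G^*+\lambda\|p-u\|^2$. Substituting both bounds into (6) gives
$$\mathbb E\mathcal L^+\le\Big(1-\frac\theta2\Big)\mathbb E\mathcal L+\theta\,\mathbb E\langle\xi,u-p\rangle+\frac{\theta^2}\lambda\Big(\mathbb E\|\xi\|^2+\frac{2V}N\Big).$$
The first hypothesis gives $\mathbb E\langle\xi,u-p\rangle\le D\eta$ and $\mathbb E\|\xi\|^2\le2V/N+2\eta^2$. Unrolling the recursion proves the claim. ∎

The inequality $\|\nabla h(u)-\nabla h(v)\|^2\le2\beta\mathsf B_h(u,v)$ holds for convex $\beta$-smooth functions on $\mathbb R^d$. It can fail on a smaller domain (Drori, 2020), so we use the following substitute for $f$.

**Lemma B.2.** *Let $h$ be convex and $\beta$-smooth on $\mathcal W$. For all $u,v\in\mathcal W$ and all integers $j\ge1$,*
$$\|\nabla h(u)-\nabla h(v)\|^2\le2j\beta\,\mathsf B_h(u,v)+2\beta^2D^24^{-j}.$$

*Proof.* First, for $x,x'\in\mathcal W$,
$$\|\nabla h(x)-\nabla h(x')\|^2\le\beta\langle\nabla h(x)-\nabla h(x'),x-x'\rangle .$$
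For $h\in C^2$, this holds because the gradient difference is $H(x-x')$ for an averaged Hessian $0\preceq H\preceq\beta I$. Mollification extends it to general $h$ at interior points, and continuity extends it to the boundary.

Let $u_i=u+2^{-i}(v-u)$ and $g_i=\nabla h(u_i)$. Since $u_{i+1}-u=u_i-u_{i+1}$,
$$\mathsf B_h(u,u_i)-\mathsf B_h(u,u_{i+1})=\mathsf B_h(u_{i+1},u_i)+\langle g_i-g_{i+1},u_i-u_{i+1}\rangle\ge\frac{\|g_i-g_{i+1}\|^2}\beta .$$
Summing and applying Cauchy–Schwarz gives $\|g_0-g_j\|^2\le j\beta\mathsf B_h(u,v)$. Finally, $\|g_j-\nabla h(u)\|\le\beta D2^{-j}$. ∎

## Appendix C: Parameter Choices and Proof of Theorem 2.1

Replacing $\varepsilon$ by $\min\{\varepsilon,1/2\}$ changes $\alpha$ by at most a logarithmic factor, so assume $\varepsilon\le1/2$. Assume also $\alpha\le LD$, since otherwise any fixed output suffices. We often use
$$L^2D^2\le Nn\alpha^2,\qquad\text{which implies}\qquad\kappa\le2Nn.\tag{7}$$
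Until the last part of the proof, gradients of $\psi$ are computed exactly.

### C.1 The Envelopes

Let $w_Z(x)$ be the minimizer defining $\psi(x,Z)$. As a Moreau envelope, $\psi(\cdot,Z)$ is convex and $\Lambda$-smooth on $\mathbb R^d$, with gradient $\Lambda(x-w_Z(x))$.

**Lemma C.1.** *Let $x\in\mathcal W$. Then $\|\nabla\psi(x,Z)\|\le3L$. Changing one entry of $Z$ changes $\nabla\psi(x,Z)$ by at most $4L/b$. If the entries are independent, $\nabla\psi(x,Z)$ has variance at most $8L^2/b$.*

*Proof.* The point $w_Z(x)$ is the projection of $x-\nabla H_Z(w_Z(x))/\Lambda$ onto $\mathcal W$, and $\|\nabla H_Z\|\le3L$. This gives the first claim.

Changing one entry changes $\nabla H_Z$ by at most $4L/b$ everywhere. By strong convexity, $w_Z(x)$ then moves by at most $4L/(b\Lambda)$. The variance bound follows from the Efron–Stein inequality, summed over coordinates. ∎

Fix a stage with center $c=w_{k-1}$, and define
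$$w^\star=\arg\min_{w\in\mathcal W}\Big\{F(w)+\frac\lambda2\|w-c\|^2\Big\},\qquad e_Z=\nabla H_Z(w^\star)-\nabla F(w^\star).$$
From now on, $\mathbb E_Z$ averages over a uniform silo and a group from its block. Put $\bar e=\mathbb E_Ze_Z$.

**Lemma C.2.** *For every $x\in\mathcal W$,*
$$\lambda\|x-w^\star\|^2\le4\big(G(x)-G^*\big)+\frac{4\|\bar e\|^2}\lambda+\frac{4\,\mathbb E_Z\|e_Z\|^2}\Lambda+\frac\lambda2\|w^\star-c\|^2 .$$

*Proof.* Let $g=\lambda(w^\star-c)$ and $w_Z=w_Z(x)$. Optimality of $w^\star$ gives $\langle\nabla F(w^\star)+g,w_Z-w^\star\rangle\ge0$. Also $\psi(w^\star,Z)\le H_Z(w^\star)$. Convexity of $H_Z$ therefore yields
$$\begin{aligned}\psi(x,Z)-\psi(w^\star,Z)&\ge\langle e_Z-g,w_Z-w^\star\rangle+\frac\Lambda2\|w_Z-x\|^2\\&\ge\langle e_Z-g,x-w^\star\rangle-\frac{\|e_Z\|^2+\|g\|^2}\Lambda .\end{aligned}$$
Average over $Z$ and add $r(x)-r(w^\star)=\langle g,x-w^\star\rangle+\frac\lambda2\|x-w^\star\|^2$. Young's inequality then gives
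$$G(x)-G(w^\star)\ge\frac\lambda4\|x-w^\star\|^2-\frac{\|\bar e\|^2}\lambda-\frac{\mathbb E_Z\|e_Z\|^2+\|g\|^2}\Lambda .$$
Conclude using $G(w^\star)\ge G^*$ and $\Lambda\ge8\lambda$. ∎

### C.2 One Private Stage

Run Algorithm 2 for $S=\lceil2\ell/\theta\rceil$ epochs, and set $U=20S$. Thus
$$\theta U\le60\ell,\qquad U=\widetilde O\big(1+\sqrt{\kappa/N}\big).\tag{8}$$

The whole run is abandoned, with a fixed output, in either of two cases: a silo is asked for more than $U$ replies in one stage, or a sweep exceeds $C\ell N/M$ rounds. Neither event depends on the data.

Both are unlikely. By (5), a silo's number of difference replies is binomial with mean at most $3S$, so it exceeds $18S$ with probability at most $2^{-18S}$. A sweep exceeds $t$ rounds with probability at most $Ne^{-tM/N}$, and the number of sweeps is polynomial in $Nn$. A union bound makes the probability of abandonment at most $1/(Nn)$.

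We may therefore analyze accuracy for the run without these caps, at an added risk of $LD/(Nn)\le\alpha$.

Every reply uses freshly drawn groups and adds fresh noise $\mathcal N(0,\sigma^2I)$. There are two reply rules.

**Recursive replies** are used if $\beta D\le L$, $\Lambda=\Lambda_0$ and $n'\ge4U$. Set
$$b=\lceil512\ell^2\beta/\Lambda\rceil,\qquad q=\lfloor n'/(4Ub)\rfloor .$$

- A difference reply averages $\nabla\psi(x_t,Z)-\nabla\psi(\tilde x,Z)$ over $q$ groups.
- For snapshots, each silo keeps a hidden running sum. It starts as the average of $\nabla\psi(c,Z)$ over $qU$ groups.
- When $\tilde x$ moves to $\tilde x^+$, the silo adds the average of $\nabla\psi(\tilde x^+,Z)-\nabla\psi(\tilde x,Z)$ over $q$ groups. A snapshot reply is the current sum plus noise.

**Plain replies** are used otherwise. Set $b=\lceil n'/(4\sqrt U)\rceil$. Each reply draws one group $Z$ and reports $\nabla\psi(\tilde x,Z)$ or $\nabla\psi(x_t,Z)-\nabla\psi(\tilde x,Z)$, plus noise.

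**Lemma C.3.** *Under either rule, $b\le n'/2$ and $\Lambda b\ge512\ell^2\bar\beta$. There is a choice $\sigma\ge L/n$ for which the stage is $(\varepsilon,\delta)$-ISRL-DP and, for any fixed blocks, $\mathbb EG(w_k)-G^*=\widetilde O(\alpha)$.*

*Proof.* **Group sizes.** We have $\Lambda\ge C\ell^{10}\bar\beta/n$, and (7) gives $N\lambda\ge\bar\beta/n$. Hence
$$\Lambda\theta=\min\{\Lambda/2,\sqrt{N\lambda\Lambda/8}\}\ge\sqrt{C/8}\;\ell^5\bar\beta/n .$$
By (8), $n'/(4U)\ge n\theta/(960\ell^3)$. For large $C$ it follows that
$$\frac{n'}{4U}\ge\frac{1024\,\ell^2\bar\beta}\Lambda.\tag{9}$$
For plain replies, both claims about $b$ follow from (9) and $n'\ge4$. For recursive replies, $\bar\beta=\beta$. Then (9) and $n'\ge4U$ give $b\le n'/(4U)$, so
$$n'/8\le qUb\le n'/4.\tag{10}$$
In that case $\Lambda\le\Lambda b\le\Lambda_0+512\ell^2\beta=\widetilde O(\beta)$ as well.

**Privacy of plain replies.** By Lemma C.1, a reply has sensitivity at most $8L/b$ as a function of its draws. Put
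$$\varepsilon_1=\frac{\varepsilon}{\sqrt{8U\ln(2/\delta)}},\qquad \varepsilon_0=\frac{\varepsilon_1n'}{6b}<1.$$
Calibrate $\sigma$ by (P1) to the parameters $(\varepsilon_0,\delta/(12U))$. By (P3), each reply is $(\varepsilon_1,\delta/(2U))$-DP in the block. Now apply (P2).

**Privacy of recursive replies.** By (10), a silo makes at most $n'/2$ draws in the stage, and we may sample them in advance. Fix the earlier messages and change one draw.

If the draw lies in an initial group, any reply changes by at most $4L/(qUb)\le32L/n'$. Otherwise it affects a single gradient difference, whose norm is at most $\Lambda\theta D$. Any reply then changes by at most
$$\frac{2\Lambda\theta D}q\le\frac{16(\Lambda b)(\theta U)D}{n'}=\widetilde O(L/n).$$
Use (P1) and (P2) to make the stage $(\varepsilon/3,\delta/6)$-DP in the draws. By (P3), it is $(\varepsilon,\delta)$-DP in the block.

Under both rules we can take $L/n\le\sigma=\widetilde O(L\sqrt U/(\varepsilon n))$.

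**Accuracy.** We check the hypotheses of Lemma B.1, conditionally on the blocks.

Difference replies are unbiased and come from a fresh uniform $M_0$-subset of silos. Sampling silos without replacement does not increase the variance. Since each $\psi(\cdot,Z)$ is convex and $\Lambda$-smooth on $\mathbb R^d$, the conditional second moment of $\nu_t$ is at most
$$\frac{\mathbb E_Z\|\nabla\psi(x_t,Z)-\nabla\psi(\tilde x,Z)\|^2+d\sigma^2}{M_0}\le\frac{2\Lambda\mathsf B_\Psi(\tilde x,x_t)+d\sigma^2}{M_0}.$$

For plain replies, the snapshot error is conditionally centered. Lemma C.1 lets us take $\eta=0$ and $V=8L^2/b+d\sigma^2$.

For recursive replies, let $\xi'$ be the averaged Gaussian noise and take $V=d\sigma^2$. The remainder $\xi''$ is the averaged error of the running sums. It is a martingale across epochs, with increments that are conditionally independent across silos. By (8) and (10), we can take
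$$\eta^2=\frac1N\Big(\frac{8L^2}{qUb}+\frac{S(\Lambda\theta D)^2}q\Big)\le\frac{64L^2+8(\theta U)^2\Lambda^2bD^2}{Nn'}=\widetilde O\Big(\frac{L^2}{Nn}\Big).$$

Under both rules, $\eta^2+\theta V/N=\widetilde O(\alpha^2/D^2)$. Moreover $\lambda\ge\alpha/D^2$, and
$$G(c)-G^*+\lambda D^2\le3LD+2^\ell\alpha=O(Nn\alpha).$$
Since $e^{-\theta S/2}\le1/(Nn)$, Lemma B.1 gives the claim. ∎

### C.3 Proof of Theorem 2.1

**Privacy.** A block is used either for one estimate $y$ or for one stage. The messages that use it are $(\varepsilon,\delta)$-DP by (P1) or Lemma C.3. All later messages depend on that block only through those messages, so they are post-processing.

**Excess risk.** Fix a phase and condition on its anchor. Put $\Delta=F(w^\circ)-F^*$ and $\omega=\|y-\nabla F(w^\circ)\|$. Then
$$\mathbb E\omega^2\le\frac{L^2}{Nn'}+\frac{8dL^2\ln(2/\delta)}{N\varepsilon^2n'^2}=\widetilde O(\alpha^2/D^2).$$

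Let $w_k^\star$ be the point $w^\star$ of stage $k$, and let $w_0^\star$ minimize $F$ over $\mathcal W$. Define
$$\mathcal E_k=F(w_k^\star)-F^*+\lambda_k\|w_k-w_k^\star\|^2 ,$$
with $\lambda_0=\alpha/D^2$, so that $\mathcal E_0\le\alpha$. Comparing $w_k^\star$ with $w_{k-1}^\star$ and using $\lambda_k=2\lambda_{k-1}$ gives
$$F(w_k^\star)-F^*+\frac{\lambda_k}2\|w_k^\star-w_{k-1}\|^2\le\mathcal E_{k-1}.\tag{11}$$
Together with Lemma C.2, this yields
$$\mathcal E_k\le\mathcal E_{k-1}+4\big(G(w_k)-G^*\big)+\frac{4\|\bar e\|^2}\lambda+\frac{4\,\mathbb E_Z\|e_Z\|^2}\Lambda.\tag{12}$$

Condition on everything before stage $k$. This fixes $w_k^\star$ and $y$, while the blocks of the stage are fresh. Put
$$h(z)=\nabla f(w_k^\star,z)-\nabla f(w^\circ,z),\quad h_i=\mathbb E_{\mathcal D_i}h,\quad\bar h=\frac1N\sum_ih_i,\quad s^2=\frac1N\sum_i\mathbb E_{\mathcal D_i}\|h\|^2 .$$
Then
$$e_Z=\Big(\frac1b\sum_jh(z_j)-\bar h\Big)+\big(y-\nabla F(w^\circ)\big).$$
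The first bracket has mean zero over the silo, the block and the group. These three choices contribute variances at most $\frac1N\sum_i\|h_i-\bar h\|^2$, $s^2/n'$ and $s^2/b$. Using (1), we obtain
$$\mathbb E\|\bar e\|^2\le\omega^2+\frac{4L^2}{Nn'},\qquad\mathbb E\,\mathbb E_Z\|e_Z\|^2\le\omega^2+\min\{s^2,4\zeta^2\}+\frac{2s^2}b.\tag{13}$$

Let $\Gamma=\mathcal E_{k-1}+\Delta+\alpha$. We claim that $s^2\le4\ell\bar\beta\,\Gamma$.

If $\beta>L^2/\alpha$, the claim follows from $s^2\le4L^2$. Otherwise, apply Lemma B.2 with $j=\ell$ to the pairs $(w_k^\star,w_0^\star)$ and $(w^\circ,w_0^\star)$. Optimality of $w_0^\star$ gives $\mathsf B_F(w,w_0^\star)\le F(w)-F^*$. By (11) and (7),
$$s^2\le4\ell\beta(\mathcal E_{k-1}+\Delta)+8\beta^2D^24^{-\ell}\le4\ell\beta\,\Gamma ,$$
which proves the claim.

Since $\Gamma\ge\alpha$, we also get $\min\{s^2,4\zeta^2\}\le4\ell\beta_{\rm eff}\Gamma$. Now $\Lambda\ge512\ell^2\beta_{\rm eff}$ and $\Lambda b\ge512\ell^2\bar\beta$ imply
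$$\frac4\Lambda\Big(\min\{s^2,4\zeta^2\}+\frac{2s^2}b\Big)\le\frac\Gamma{10\ell}.$$
Insert this bound, (13) and Lemma C.3 into (12):
$$\mathbb E\mathcal E_k\le\Big(1+\frac1{10\ell}\Big)\mathbb E\mathcal E_{k-1}+\frac\Delta{10\ell}+\widetilde O(\alpha).$$
After $\ell$ stages, $\mathbb E\mathcal E_\ell\le\Delta/2+\widetilde O(\alpha)$. Lipschitz continuity, Young's inequality and (7) give
$$F(w_\ell)-F^*\le\mathcal E_\ell+\frac{L^2}{4\lambda_\ell}\le\mathcal E_\ell+\alpha .$$
Each phase thus halves the expected excess risk, up to an additive $\widetilde O(\alpha)$. After $\ell$ phases, the risk is at most $2^{-\ell}LD+\widetilde O(\alpha)=\widetilde O(\alpha)$.

**Communication complexity.** A stage takes
$$S\Big(m+\widetilde O\Big(\frac NM\Big)\Big)=\widetilde O\Big(\sqrt{\frac\Lambda\lambda}+\frac N{M\theta}\Big)$$
rounds. Since $\Lambda/\lambda=\widetilde O(1+\kappa)$ and there are $\ell^2$ stages, (3) follows. Each request and each reply contains $O(1)$ vectors. By (8), the total number of vectors is $\widetilde O(N+\sqrt{N\kappa})$.

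**Gradient complexity.** It remains to compute $w_Z(x)$ from gradients of $f$. A silo runs Algorithm 2 internally on the $b$ summands of $H_Z$, with exact snapshots and no added noise. The parameters $(N,M,\lambda,\Lambda,c)$ are replaced by $(b,1,\Lambda,j\beta,x)$, for an integer $j$.

By Lemma B.2, the hypotheses of Lemma B.1 hold with $\eta=0$ and $V=2\beta^2D^24^{-j}$. Each epoch costs $O(b)$ gradients. Taking $j$ logarithmic makes the expected error in $\nabla\psi$ smaller than $L$ times any fixed inverse polynomial in $Nn/\delta$. The cost per group is
$$\widetilde O\big(b+\sqrt{b\beta/\Lambda}\big)=\widetilde O\big(b\sqrt{\beta/\bar\beta}\big),$$
where we used $\Lambda b\ge\bar\beta$.

An error $e$ in a reply changes its law by at most $\|e\|/\sigma$ in total variation. We have $\sigma\ge L/n$, and the number of replies and group evaluations is polynomial in $Nn$. For every dataset, the implemented and exact transcripts can therefore be coupled to agree except with probability $\min\{\delta/8,1/(Nn)\}$. Calibrating the exact algorithm to $\delta/2$ then preserves both privacy and risk.

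With plain replies, a silo draws at most $Ub\le U+n'\sqrt U$ records per stage. By (7) and (8), this is $\widetilde O(n(1+\kappa/N)^{1/4})$. With recursive replies, it draws at most $n'/2$. This proves (4).

Finally, let $\beta D\le L$. A stage uses plain replies only in two cases.

- If $\Lambda=8\lambda$, then $\theta\ge1/8$ and $U=O(\ell)$.
- If $n'<4U$, then $\kappa\le2\sqrt{Nn}$ and (8) give $U=\widetilde O(n^{1/4})$. Hence both $n$ and $U$ are $\widetilde O(1)$.

In either case the stage costs $\widetilde O(n)$ gradients per silo, so the total is $\widetilde O(Nn)$. ∎

## Appendix D: Proof of the Communication Lower Bound

**Definition D.1.** An algorithm is *distributed zero-respecting* if it obeys two rules.

- A silo's query points and messages are supported on coordinates that were nonzero in a message of an earlier round, or in a gradient that this silo has already computed.
- The output is supported on coordinates that were nonzero in some message.

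*Proof of Theorem 2.4.* Let $\mathcal W$ be the centered ball of radius $D/2$. Fix
$$Q\in\{2,N\},\qquad s\in\Big\{\min\Big\{\beta,\frac{\zeta^2}{128a}\Big\},\ \frac\beta n\Big\},\qquad J=\Big\lfloor\sqrt{\frac{sD^2}{256Qa}}\Big\rfloor\le d .$$
We show, up to the stated logarithm, that $R+N/M\gtrsim\sqrt{sD^2/a}$ using $Q=2$, and that $R+N/M\gtrsim\sqrt{NsD^2/a}/M$ using $Q=N$. Combining the four choices proves the theorem. If $J=0$, the term $N/M$ already gives the bound, so assume $J\ge1$.

**The chain.** Write $w=(w_1,\dots,w_d)$, and let $w_0$ denote the constant $D/(2\sqrt J)$. Let $h$ be the Huber function that equals $t^2/2$ for $|t|\le w_0/J$ and continues linearly outside. For a set $A\subseteq[J]$ of *links*, put
$$\varphi_A(w)=\frac14\sum_{j\in A}h(w_{j-1}-w_j).$$
This function is convex and $1$-smooth, and $\|\nabla\varphi_A\|^2\le|A|D^2/(16J^3)$.

All the $\varphi_A$ vanish at the feasible point whose first $J$ coordinates equal $w_0$ and whose other coordinates are zero. If $w_J=0$, Jensen's inequality gives $\varphi_{[J]}(w)\ge D^2/(32J^2)$.

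**The instances.** For the first value of $s$, every record of silo $i$ has loss $s\varphi_{A_i}$, where $A_i=\{j\in[J]:j\equiv i \pmod Q\}$. Each link is held by a fraction of the silos between $1/(2Q)$ and $2/Q$. Hence
$$\frac1N\sum_i\|\nabla F_i(w)\|^2\le\frac{s^2D^2}{8QJ^2}\le128sa\le\zeta^2,$$
and (1) holds.

For $s=\beta/n$, the records are i.i.d. with loss $\beta\varphi_A$, where $A$ contains each link independently with probability $1/(Qn)$. Here (1) holds trivially. A silo *holds* a link if one of its records contains it. These events are independent, and each has probability at most $1/Q$.

In both instances the losses are $\beta$-smooth, and they are $L$-Lipschitz because $\beta D\le L$. Also $F^*=0$ and $F\ge\frac s{2Q}\varphi_{[J]}$. An output with $w_J=0$ therefore has excess loss at least $4a$. So coordinate $J$ must appear in a message with probability at least $3/4$.

**Progress per round.** Let $\gamma=\lceil\log_2(16NJ)\rceil$. Let $\mathcal G$ be the event that no silo holds $\gamma$ consecutive links and, if $Q=N$, no link is held by $\gamma$ or more silos. In the first instance, $\mathcal G$ always holds. In the second, it fails with probability at most $NJ2^{-\gamma}+J/\gamma!\le1/8$.

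Let $j$ be the largest coordinate that has appeared in a message so far, initially $0$. Suppose a silo lacks link $j'+1$ for some $j'\ge j$. Since $h'(0)=0$, its gradients at points supported on $[j']$ are again supported on $[j']$. By induction over its queries, it cannot send any coordinate beyond $j'$.

On $\mathcal G$, each round therefore increases $j$ by at most $\gamma$. An increase also requires an available silo that holds link $j+1$. When $Q=N$, this has conditional probability at most $\gamma M/N$.

With probability at least $5/8$, the event $\mathcal G$ holds and $j$ reaches $J$. Taking expectations of the total progress on $\mathcal G$ gives
$$\tfrac58J\le R\gamma\quad(Q=2),\qquad\qquad\tfrac58J\le R\gamma^2M/N\quad(Q=N).$$
Substituting $J\ge\frac1{32}\sqrt{sD^2/(Qa)}$ gives the two required bounds. ∎
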